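# A Sharp Lower Bound on the Number of Local Steps of Local SGD for a Weight-normalized Two-layer Network with Many Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Shehu and Liu showed that local SGD corrects a bad initialization of a weight-normalized, single-filter two-layer network with Gaussian input, provided that an alignment parameter $\alpha$ of the teacher exceeds about $0.47$. We determine how far this condition can be relaxed when the teacher's output layer is fixed, the filter dimension $d$ is large, and there are $N\ge d$ machines. The answer depends on the number $I$ of local steps per round. For width $k$, let
$$I^*=\frac{1-\alpha}{(\pi-1)\alpha}+\frac1{\alpha k}.$$
If $I<I^*$, then from an open set of initializations the loss stays bounded away from zero *forever* with high probability. This holds for every adaptive schedule of per-round learning rates below $c_0/\log N$. If $I\ge I^*/(1-2^{1-k})$ is fixed and the learning rate is a large multiple of $1/\sqrt d$, then from a generic initialization the loss converges geometrically to zero with high probability. In this regime local steps are necessary for global convergence whenever $I^*>1$, although all machines have the same data distribution.

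## 1 Introduction

Local steps are usually viewed as a way to save communication. Most analyses of local SGD bound the disagreement between machines, and so they require the communication interval to be short enough. We study a nonconvex problem in which it must be long enough.

The model is that of Du et al. [2], Zhou et al. [3] and Bao et al. [1]. The machines train
$$f(Z,v,a)=\sum_{j=1}^k a_j\,\sigma(Z_j^\top v/\|v\|),\qquad \sigma(t)=\max\{t,0\},$$
where $Z_1,\dots,Z_k$ are independent standard Gaussian vectors in $\mathbb R^d$. Labels come from a teacher $(w^*,a^*)$ with $\|w^*\|=1$, and the objective is
$$L(v,a)=\tfrac12\,\mathbb E\big(f(Z,v,a)-f(Z,w^*,a^*)\big)^2.$$

Let $\alpha=(\mathbf 1^\top a^*)^2/(k\|a^*\|^2)$. Bao et al. [1] prove self-correction and global convergence under their Assumption 1, which requires in particular $\alpha>\frac{k+\pi-1}{(\pi-1)k}$. They express the belief that such a constant lower bound is necessary. This leads to the following question.

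**How small can $\alpha$ be before local SGD loses its ability to correct itself, even with a tuned learning rate?**

We answer it for a fixed $a^*$, a bounded number $I$ of local steps, and $N\ge d$ with $d$ large. The critical values are
$$I^*=\frac{1-\alpha}{(\pi-1)\alpha}+\frac1{\alpha k},\qquad \alpha_I=\frac{k+\pi-1}{k\,(1+(\pi-1)I)},\qquad I<I^*\iff\alpha<\alpha_I. \tag{1}$$
Our contributions in this regime are as follows.

1. **A lower bound on the number of local steps.** If $I<I^*$, local SGD started in a certain open set is trapped forever with high probability. No adaptive choice of per-round learning rates below $c_0/\log N$ avoids this (Theorem 1). For teachers of large norm and constant learning rates in this range, trapping also occurs with constant probability under uniform random initialization (Theorem 2).

2. **A matching upper bound.** If $I\ge I^*/(1-2^{1-k})$ and the learning rate is $\kappa/\sqrt d$ with $\kappa$ large, local SGD converges geometrically with high probability from generic initializations (Theorem 3). The alignment condition of [1] can thus be lowered to $(1+O(2^{-k}))\,\alpha_I$, and not below $\alpha_I$. Note that $\alpha_I\to0$ as $I$ grows.

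3. **A separation from minibatch SGD.** Minibatch SGD is the case of one local step. For every teacher with $1<I^*<\infty$, there are therefore initializations from which local SGD converges to the global minimum, while minibatch SGD with the same samples per round does not, under any of the schedules above.

## 2 Related Work

**Federated Optimization.** Woodworth et al. [4] and Glasgow et al. [5] give lower bounds for local SGD on convex problems, and Patel et al. [6] sharpen the rates under second-order heterogeneity. In [5], noise in the local iterates creates a harmful bias. Here such a bias is what makes convergence possible. Gu et al. [7] show that local steps strengthen a slow drift along a manifold of minimizers. They also show that, for smooth losses with bounded stochastic gradients, local SGD tracks parallel SGD for $O(1/\eta)$ steps. Our effect appears within that horizon, because single-sample gradients have norm of order $\sqrt d\asymp1/\eta$.

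**Optimization Theory for Neural Networks.** Du et al. [2] found the spurious local minimum of this model. They proved that population gradient descent can converge to it when $(\mathbf 1^\top a^*)^2<\|a^*\|^2/\mathrm{poly}(d)$. Zhou et al. [3] escape it by injecting and annealing noise. Their observation that a large perturbation of the filter repairs the second layer is the closest precursor of our upper bound. Related smoothing ideas appear in [8, 9].

We also use three known ideas: norm growth lowers the effective learning rate of a normalized layer [10]; high-dimensional SGD can be followed through summary statistics [11]; and perturbed Lyapunov functions and limiting differential inclusions control stochastic approximation [12].

**Federated Learning on Neural Networks.** The closest work is [1], which treats the disagreement between machines as an error term. Bao et al. [13] prove a feature-learning benefit of local steps for heterogeneous data. We know of no earlier result that identifies a minimum number of local steps for global convergence with homogeneous data.

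## 3 Notations and Problem Setup

We fix $k\ge2$ and $a^*$ with $\alpha>0$, and write $\mu=\|a^*\|^2$. Positive constants $c,C$ may change from line to line. They never depend on $d$, $N$ or the learning rate $\eta$.

For a pair $(v,a)$ we write
$$\rho=\|v\|,\quad w=v/\rho,\quad x=v^\top w^*,\quad y=v-xw^*,\quad Y=\|y\|^2,$$
$$\phi=\angle(v,w^*),\quad \psi=\pi-\phi,\quad m=a^\top a^*,\quad \mathcal D=\phi^2+\|a-a^*\|^2.$$
One SGD step on a fresh sample $Z$ is
$$v'=v-\frac{\eta R}{\rho}\,G,\qquad a'=a-\eta R\,\sigma(Z^\top w), \tag{2}$$
where
$$R=f(Z,v,a)-f(Z,w^*,a^*),\qquad G=\sum_ja_j\mathbb 1\{Z_j^\top w>0\}(Z_j-ww^\top Z_j).$$
Unit $j$ is *active* if $Z_j^\top w>0$.

**Local SGD** (Algorithm 1 of [1]). In round $r$, each of $N$ machines starts from the global iterate $(v_r,a_r)$ and takes $I$ steps (2) on independent samples. The average of the results is $(v_{r+1},a_{r+1})$. The initial region is $\|v_0\|=1$ and $a_0\in\mathbb B$, where $\mathbb B$ is the open ball of radius $|\mathbf 1^\top a^*|/\sqrt k=\sqrt{\alpha\mu}$ about the origin.

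When we study one round, $(v,a)$ is its starting point and $(v^+,a^+)$ is its result. The subscript $s$ marks one machine's iterate after $s$ local steps. Expectations and $L^j$ norms are conditional on the start of the round.

Let $\Pi_1=\mathbf 1\mathbf 1^\top/k$ and $\Pi_2=\mathrm{Id}-\Pi_1$. Put $h_1=k+\pi-1$, $h_2=\pi-1$ and $H=h_1\Pi_1+h_2\Pi_2$. Define
$$g(\phi)=(\pi-\phi)\cos\phi+\sin\phi,\qquad \bar a(z)=\frac{k+z-1}{h_1}\Pi_1a^*+\frac{z-1}{h_2}\Pi_2a^*.$$
The function $g$ is decreasing, with $g(0)=\pi$, $g(\pi/2)=1$ and $g(\pi)=0$. The Gaussian formulas of [2, Theorems 3.1 and 3.2] read
$$\mathbb E[v'-v]=\frac{\eta\,m\psi}{2\pi\rho}\Big(w^*-\frac{xv}{\rho^2}\Big),\qquad \mathbb E[a'-a]=-\frac\eta{2\pi}H\big(a-\bar a(g(\phi))\big), \tag{3}$$
$$4\pi L=(\pi-1)(\|a\|^2+\mu)-2(g(\phi)-1)m+(\mathbf 1^\top(a-a^*))^2.$$
In particular, $L\ge\frac{\pi-2}{4\pi}\mu$ whenever $\phi\ge\pi/2$.

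Split $m=m^{(1)}+m^{(2)}$ with $m^{(j)}=a^\top\Pi_ja^*$. Let $\bar m^{(j)}(z)$ and $\bar m(z)$ be the values at $a=\bar a(z)$. They are nondecreasing in $z$, and direct substitution gives
$$\bar m(z)=\frac{\alpha k\mu}{h_1}\big(1-(1-z)I^*\big). \tag{4}$$
The stationary point $(-w^*,\bar a(0))$ is a spurious local minimum when $I^*>1$. Assumption 1 of [1] implies $I^*<1$.

## 4 Theoretical Analysis

### 4.1 Dynamic of One Round

Put $\tau=\eta I/(2\pi)$ and
$$z=\frac1I\sum_{s<I}\mathbb E\,g(\phi_s),\qquad P=\frac1I\sum_{s<I}\mathbb E\frac{\psi_s(\rho_s^2-x^2)}{\rho_s^3},\qquad P'=\frac1I\sum_{s<I}\mathbb E\frac{\psi_sY}{\rho_s^3}.$$
Since $G\perp v$ in (2), the local norm $\rho_s$ is nondecreasing in $s$. Hence
$$0\le z\le\pi,\qquad \frac{\psi\sin^2\phi}{I\rho}\le P'\le P\le\frac\pi\rho,\qquad P'\le\frac{\pi Y}{\rho^3}. \tag{5}$$
The next two lemmas are proved in Appendix A.

**Lemma 1** (Dynamic of one round). *Fix $I$ and $K$. Let $N\ge d$, $\eta\le1$, $1/K\le\rho\le K$ and $\|a\|\le K$. Then $\xi=(x,Y,a)$ satisfies*
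$$\xi^+=\xi+\tau\big(mP,\ -2mxP',\ -H(a-\bar a(z))\big)+\varepsilon,\qquad \|\mathbb E\varepsilon\|+\mathbb E\|\varepsilon\|^2\le C\eta^2.$$

The lemma does not require the machines to stay close to one another. When $\eta\sqrt d$ is large, they are in fact far apart. Let $\beta_j=\frac1I\sum_{s<I}2^{-js}$.

**Lemma 2** (Inflation of the local norm). *Fix $I$ and $K$, and let $\eta\to0$ and $\eta\sqrt d\to\infty$. The following hold uniformly over states with $1/K\le\rho\le K$, $\|a\|\le K$ and $\sin\phi\ge1/K$.*

*(a) If $|a_j|\ge1/K$ for all $j$, then $z=1+\beta_k(g(\phi)-1)+o(1)$ and $P-P'=o(1)$.*

*(b) If $|a_j|\ge1/K$ for at least $k-1$ indices, then $z\ge1-\beta_{k-1}-o(1)$.*

These formulas explain the threshold. Suppose the global filter is near $-w^*$, so that the first local step sees $g\approx0$. That step has length of order $\eta\sqrt d$, but its component along $w^*$ is only of order $\eta$. It can make the local filter nearly orthogonal to $w^*$, where $g\approx1$, but is unlikely to take it further. Averaging over $N\ge d$ machines then brings the filter back.

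So the best attainable value of $z$ is about $1-1/I$. By (4), the signal $m$ then relaxes to a positive value exactly when $I>I^*$.

### 4.2 Failure of Self-correction with Too Few Local Steps

**Theorem 1** (Permanent trapping). *Suppose $I^*>1$. There are $a^\circ\in\mathbb B$ and $\psi_1>0$ such that, for every $\bar I\geq 1$ and $\delta>0$, there are $c_0,d_0>0$ with the following property. Let $N\ge d\ge d_0$ and*
$$\|v_0\|\ge\tfrac12,\qquad \pi-\phi_0\le\psi_1,\qquad \|a_0-a^\circ\|\le\psi_1\|a^*\|.$$
*Let round $r$ use $1\le I_r\le\bar I$ local steps and a learning rate $0<\eta_r\le c_0/\log N$, both of which may depend on earlier rounds. Assume that in each round*
$$I_r<I^*\qquad\text{or}\qquad\eta_r\le c_0/\sqrt d.$$
*Then, with probability at least $1-\delta$,*
$$\phi_r\ge\frac{3\pi}4\quad\text{and}\quad L(v_r,a_r)\ge\frac{\pi-2}{4\pi}\|a^*\|^2\qquad\text{for all }r\ge0.$$

**Proof sketch of Theorem 1.** The noise in the second layer need not decay, so we cannot expect $m<0$ at all times. While $m$ is negative, we construct a potential of $v$ that decreases in expectation. It penalizes both a small norm and leaving a cone around $-w^*$. We then add a high power of the distance from $a$ to a safe convex set, multiplied by a slowly varying function of $v$. This term pays for the excursions of the second layer. The sum is a supermartingale whose definition involves neither $\eta_r$ nor $I_r$. The proof is in Appendix B.

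The trapping region has tiny measure in high dimension, but it can be reached from a typical initial filter.

**Theorem 2** (Random initialization). *Fix the direction of $a^*$ and an integer $1\le I<I^*$. There are $p_0,S_0>0$ such that, for each value $\|a^*\|\ge S_0$, there are $c_0,d_0>0$ with the following property. Let $N\ge d\ge d_0$, and use any constant learning rate $0<\eta\le c_0/\log N$. Draw $v_0$ and $a_0$ independently and uniformly from the unit sphere and from $\mathbb B$. Then, with probability at least $p_0$,*
$$\liminf_{r\to\infty}L(v_r,a_r)\ge\frac{\pi-2}{4\pi}\|a^*\|^2.$$

### 4.3 Global Convergence with Enough Local Steps

Call $(\phi_0,a_0)$ *generic* if $0<\phi_0<\pi$, $a_0\in\mathbb B$, and the entries of $a_0$ are distinct.

**Theorem 3** (Matching upper bound). *Fix an integer $I\ge I^*/(1-2^{1-k})$ and a compact set $\mathcal S$ of generic pairs. There is $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and $\delta>0$, there are $c,C,d_0>0$ with the following property. If $N\ge d\ge d_0$, $\eta=\kappa/\sqrt d$, $\|v_0\|=1$ and $(\phi_0,a_0)\in\mathcal S$, then with probability at least $1-\delta$,*
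$$L(v_r,a_r)\le C\exp(-cr/\sqrt d)\qquad\text{for all }r\ge0.$$

We note three consequences.

(1) The two bounds on $I$ differ by the factor $(1-2^{1-k})^{-1}$. When $I^*>1$, Theorem 1 also shows that the learning rate in Theorem 3 cannot be $o(1/\sqrt d)$.

(2) A uniform random initialization lies, with probability at least $1-\delta$, in a compact generic set that does not depend on $d$. Theorem 3 therefore covers it, with $\kappa_0$ depending on $\delta$.

(3) Minibatch SGD with batch size $NI$ is local SGD with $NI$ machines and one local step. Theorem 1 applies to it whenever $I^*>1$, which gives the separation stated in the introduction.

**Proof sketch of Theorem 3.** We study limits of the recursion in Lemma 1. Lemma 2 gives $z\ge1-\beta_{k-1}$, so $m$ becomes positive and the filter crosses the equator. The delicate case is a path that stays on a hyperplane $a_j=0$, where the global norm can shrink. We show that the norm cannot reach zero. After the correction, the quantity $\mathcal D$ is integrable in time, and a local contraction finishes the proof. The details are in Appendix C.

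## 5 A Numerical Example

The table evaluates (1) in the limit $k\to\infty$. These are values of the formula; we ran no simulations. The corresponding threshold in [1] is $0.467$, independently of $I$.

| $I$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\alpha_I$ | 0.318 | 0.189 | 0.105 | 0.055 | 0.028 |

One teacher simulated in [1] has $k=64$ and $\alpha=1/16$, so $I^*\approx7.25$. For large $d$ and $N\ge d$, Theorem 1 applies with seven local steps and Theorem 3 applies with eight. The experiments in [1] use $d=25$ and local minibatches, so they lie outside our regime.

## 6 Conclusion

With many machines and a high-dimensional filter, the alignment needed for self-correction in this model is $\alpha_I$, up to a factor $1+O(2^{-k})$. Below it, synchronizing every $I$ steps can preserve the spurious minimum forever.

Our constants are not explicit and depend on $k$, the teacher and the bound on $I$. The results therefore do not replace the communication bounds of [1], which allow $I$ to grow. We do not treat $N<d$, learning rates above $c_0/\log N$, or rates that differ between layers or within a round.

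# Appendix

## A Preliminaries for Analysis

Write $B=1+\|a\|$, $\bar v=\mathbb Ev^+$ and $\zeta=v^+-\bar v$. We often use the elementary bound
$$|\phi_s-\phi|\le\angle(v_s,v)\le\pi\|v_s-v\|/\rho. \tag{A.1}$$

### A.1 Moment Bounds

**Lemma 3.** *Let $\eta\le1$, $s\le I\le\bar I$ and $j\ge2$, and let $e$ be a fixed unit vector. With $C$ depending only on $j,k,a^*,\bar I$,*
$$\|a_s-a\|_{L^j}\le C\eta B,\qquad \|e^\top(v_s-v)\|_{L^j}\le\frac{C\eta B^2}\rho,\qquad \|v_s-v\|_{L^j}\le\frac{C\eta\sqrt d\,B^2}\rho.$$
*The same three bounds, divided by $\sqrt N$, hold for $a^+-\mathbb Ea^+$, $e^\top\zeta$ and $\zeta$. Also $\|\bar v-v\|\le C\eta B^2/\rho$.*

*If $\eta\sqrt d\le K$, $\|a\|\le K$ and $\rho\ge1/K$, all these bounds hold with $B$ and $B^2$ replaced by $C_K\sqrt{\mathcal D}$.*

*Proof.* Conditionally on the local iterate at step $s$, Gaussian moments give
$$\|R\|_{L^j}\le C(1+\|a_s\|),\qquad \|e^\top G\|_{L^j}\le C\|a_s\|,\qquad \|G\|_{L^j}\le C\sqrt d\,\|a_s\|.$$
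The first three bounds follow from (2), $\rho_s\ge\rho$ and Hölder's inequality, by induction on $s$ for all $j$ simultaneously. The bound on $\bar v-v$ follows by maximizing over $e$.

The bounds for averages follow from the Marcinkiewicz–Zygmund inequality. It gives $\|N^{-1}\sum_i\xi_i\|_{L^j}\le C_jN^{-1/2}\|\xi_1\|_{L^j}$ for centered i.i.d. vectors in any Hilbert space.

For the last claim, $\sigma$ is 1-Lipschitz, so conditionally $\|R\|_{L^j}\le C\sqrt{\mathcal D_s}$. By (A.1),
$$\sqrt{\mathcal D_s}\le\sqrt{\mathcal D}+\|a_s-a\|+\pi\|v_s-v\|/\rho.$$
The same induction now gives $\|\sqrt{\mathcal D_s}\|_{L^j}\le C_K\sqrt{\mathcal D}$, and with it the stated bounds. ∎

In particular, $N\ge d$ implies
$$\|v^+-v\|_{L^j}\le C\eta B^2/\rho. \tag{A.2}$$

**Lemma 4.** *Let $D$ be the distance to a closed convex set in a Euclidean space. For a centered random vector $\xi$ and $j\ge4$,*
$$\mathbb E\,D(u+\xi)^j\le D(u)^j+C_j\big(D(u)^{j-2}\|\xi\|_{L^j}^2+\|\xi\|_{L^j}^j\big).$$

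*Proof.* If $u'$ is the projection of $u$ onto the set, then $D(u+\xi)\le\|u-u'+\xi\|$. Expand the $j$-th power of this norm to second order. The linear term has mean zero. ∎

### A.2 Proof of Lemma 1

Summing (3) over the local steps and using Lemma 3 gives
$$\bar v-v=\frac\eta{2\pi}\sum_{s<I}\mathbb E\Big[\frac{m_s\psi_s}{\rho_s}\Big(w^*-\frac{x_sv_s}{\rho_s^2}\Big)\Big],\qquad \mathbb Ea^+=a-\tau H(a-\bar a(z))+O(\eta^2B). \tag{A.3}$$
Take the inner product of the first identity with $w^*$ and with $y$. By Lemma 3, replacing $m_s$, $x_s$ and $y^\top v_s$ by $m$, $x$ and $Y$ costs $O(\eta^2)$. The two results are $\tau mP$ and $-\tau mxP'$, up to that error.

Since $Y^+-Y=2y^\top(v^+-v)+\|y^+-y\|^2$, (A.2) gives $\|\mathbb E\varepsilon\|\le C\eta^2$. Every coordinate of $\xi^+-\xi$ is $O(\eta)$ in $L^2$, which gives the second-moment bound. ∎

### A.3 Proof of Lemma 2

Let $\kappa=\eta\sqrt d$ and $J=\{j:|a_j|\ge1/K\}$. By Lemma 3 and $\rho_s\ge\rho$, with probability $1-o(1)$ we have $|x_s|\le2K$, $\sin\phi_s\ge1/(2K)$ and $|a_{s,j}|\ge1/(2K)$ for all $s$ and all $j\in J$. Consider a step from such a state, and fix $j\in J$.

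Given $Z_j^\top w^*$ and the other columns of $Z$, the variable $Z_j^\top w_s$ is Gaussian with standard deviation $\sin\phi_s$. When unit $j$ is active, $R$ is affine in this variable with slope $a_{s,j}$. Hence
$$\mathbb P(j\text{ active},\ |R|\le\kappa^{-1/4})\le C\kappa^{-1/4}.$$
Given $Z^\top w_s$ and $Z^\top w^*$, the part of $G$ orthogonal to $w_s$ and $w^*$ is an isotropic Gaussian in dimension $d-2$. Its coordinate variance is at least $a_{s,j}^2$ when $j$ is active.

So, outside an event of probability $o(1)$, an active unit in $J$ implies
$$\rho_{s+1}^2\ge\rho_s\rho_{s+1}\ge\eta|R|\,\|G\|\ge c\kappa^{3/4}.$$
The local norm never decreases. Every later step $s'$ then has $g(\phi_{s'})=1+o(1)$ and contributes $o(1)$ to $P$ and $P'$.

The activation indicators are independent fair coins. Thus no unit of $J$ is active in the first $s$ steps with probability $2^{-|J|s}$. Since $g\ge0$, this proves (b). If $|J|=k$, then $v_s=v$ on that event, which proves (a). ∎

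### A.4 Limit Paths

Here $I$ is fixed, each run has a constant learning rate, and $N\ge d$. Let $\mathcal X_n=\{\xi:1/n\le\rho\le n,\ \|a\|\le n\}$. Call a realized run *$n$-regular* if
$$\Big\|\sum_{r'\le r}\varepsilon_{r'}\Big\|\le\frac1n\qquad\text{whenever }r\le n/\tau\text{ and }\xi_0,\dots,\xi_r\in\mathcal X_n.$$
By Lemma 1 and Doob's inequality, a run is $n$-regular with probability at least $1-C_n\eta$.

Let $\mathcal R_n$, for $n\geq1$, be classes of configurations $(d,N,\eta,v_0,a_0)$ with $\eta\le1/n$. Assume all initial states lie in one compact subset of $\{\rho>0\}$. Take one $n$-regular run from each $\mathcal R_n$, and use the time $t=r\tau$.

The drift in Lemma 1 is bounded on every $\mathcal X_K$ and affine in $(P,P',z)$. By Arzelà–Ascoli and a diagonal argument, along a subsequence $\xi$ converges locally uniformly and $(P,P',z)$ converges weakly on a maximal interval $[0,t^*)$. We call the result a *limit path*. Almost everywhere it satisfies
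$$\dot x=mP,\qquad \dot Y=-2mxP',\qquad \dot a=-H(a-\bar a(z)), \tag{A.4}$$
and therefore
$$\frac{d}{dt}\rho^2=2mx(P-P'),\qquad \frac d{dt}\cos\phi=\frac m\rho\big(P\sin^2\phi+P'\cos^2\phi\big). \tag{A.5}$$

A constraint that is continuous in $\xi$, convex in $(P,P',z)$, and valid up to $o(1)$ on a time interval holds almost everywhere on that interval in the limit. In particular, (5) holds. So $a$ is bounded and $\rho^2$ is Lipschitz. Hence either $t^*=\infty$ or $\rho\to0$ as $t\uparrow t^*$.

**Lemma 5.** *Suppose every limit path visits a relatively open set $\mathcal O$ of states. Then there are $n$ and a compact $\mathcal O'\subset\mathcal O$ such that every $n$-regular run from $\mathcal R_n$ visits $\mathcal O'$ within $n/\tau$ rounds, before leaving $\mathcal X_n$.*

*Proof.* Exhaust $\mathcal O$ by compact sets $\mathcal O_n\subset\operatorname{int}\mathcal O_{n+1}$. If the claim fails for every pair $(n,\mathcal O_n)$, choose a counterexample for each $n$ and extract a limit path. It lies in $\mathcal O$ at some time $t<t^*$. Uniform convergence on $[0,t]$ gives a contradiction. ∎

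## B Proofs of the Lower Bounds

In B.1–B.4 we write $\eta,I$ for the parameters of the current round. The constants $d_0$ and $c_0$ are chosen last. We may therefore assume that $d$ and $N$ are large and that $\eta\log N$ is small.

### B.1 The Trapping Region

Let $I_0$ be the largest integer strictly below $I^*$, and let $z_1=1-1/I_0$. By (4),
$$0<\bar m^{(1)}(z_1)<-\bar m^{(2)}(z_1)<(1-\alpha)\mu,\qquad \bar m^{(1)}(z_1)<\alpha\mu.$$
We can therefore choose $b$ with
$$\bar m^{(1)}(z_1)<b<\min\big\{-\bar m^{(2)}(z_1),\ \mu\sqrt{\alpha(1-\alpha)}\big\}.$$
Put $\gamma=(b-\bar m^{(1)}(z_1))/6$ and $a^\circ=-b\,\Pi_2a^*/((1-\alpha)\mu)$. Then $a^\circ\in\mathbb B$. Define
$$\mathcal K=\big\{a:\ m^{(1)}\le b-5\gamma,\ \ m^{(2)}\le-b+\gamma,\ \ \|\Pi_1a\|,\|\Pi_2a\|\le2\|a^*\|\big\}.$$
This is a product of convex sets in the two eigenspaces of $H$, and $m\le-4\gamma$ on it. It contains $a^\circ$ in its interior. For some $z_0>z_1$, it also contains $\bar a(z)$ for all $z\in[0,z_0]$.

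Choose $\psi_1\in(0,\pi/8)$ so that $g(\pi-2\psi_1)\le(z_0-z_1)/2$ and the closed ball of radius $\psi_1\|a^*\|$ about $a^\circ$ lies in $\mathcal K\cap\mathbb B$. The choices of $b/\mu$, $z_0$ and $\psi_1$ depend only on the direction of $a^*$. From now on, $\psi_1$ always means this constant.

Let $\epsilon_0=\gamma/\|a^*\|$ and $\omega=\frac14\sin\psi_1$. For a constant $\nu\in(0,1/4)$ fixed in B.3, define
$$U(a)=(\operatorname{dist}(a,\mathcal K)-\epsilon_0)_+,\qquad Q(v)=x^2+\nu Y,\qquad W(v)=\operatorname{dist}\big(v,\{\psi\le\psi_1\}\cup\{0\}\big).$$
Both $U$ and $W$ are distances to closed convex sets. For $x\le0$,
$$W=(\|y\|\cos\psi_1+x\sin\psi_1)_+.$$

Call a state *live* if
$$Q\ge1/16,\qquad W\le\omega,\qquad U\le\rho^{1/8}.$$
A live state has $\rho\ge1/4$, $\psi\le2\psi_1<\pi/4$, $\rho^2/2\le Q\le\rho^2$ and $B\le C\rho^{1/8}$. By Lemma 3, it also has $\bar v^\top w^*\le-\rho/2$ and $Q(\bar v)\asymp\rho^2$.

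Call a live state *safe* if $U\le\epsilon_0$. A safe state has $m\le-2\gamma$ and $B\le C$.

### B.2 Dynamic of the Second Layer

We first show that $z\le z_0$ at every live state.

- Suppose $I<I^*$. Lemma 3 gives $\mathbb P(x_s>0)\le C\eta^2B^4/\rho^4\le C\eta^2$. Since $g(\phi_s)\le1$ when $x_s\le0$, we get $z\le g(\phi)+1-1/I+C\eta^2\le z_0$.
- Suppose $\eta\sqrt d\le c_0$. Then (A.1) and Lemma 3 give $z\le g(\phi)+Cc_0\le z_0$.

Hence the map $a\mapsto a-\tau H(a-\bar a(z))$ sends $\mathcal K$ into itself. It contracts distances by the factor $1-\tau h_2$. Together with (A.3) and $B\le C(1+U)$, this gives $U(\mathbb Ea^+)\le(1-c\eta)U$, where the margin $\epsilon_0$ absorbs the additive $O(\eta^2)$ error.

The noise in $a^+$ has $L^j$ norm at most $C\eta(1+U)/\sqrt N$. Lemma 4 and Young's inequality give, for each fixed $j\ge4$,
$$\mathbb E\,U(a^+)^j\le(1-c\eta)U^j+C\eta(\eta/N)^{j/2}. \tag{B.1}$$

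### B.3 Dynamic of the First Layer

**Two facts about safe states.** Let $\hat y$ be a unit vector orthogonal to $w^*$ with $y=\|y\|\hat y$. Let $\mathcal E$ be the event that, on a given machine, one of the $3kI$ standard Gaussians $Z_j^\top w_s$, $Z_j^\top w^*$, $Z_j^\top\hat y$ has square larger than $c_1/\eta$.

Off $\mathcal E$, each step changes $a_s$ by $O(c_1)$, and changes $x_s$ and $\hat y^\top v_s$ by $O(c_1/\rho)$. For a small constant $c_1$, at a safe state we therefore have, off $\mathcal E$,
$$-C\le m_s\le-\gamma,\qquad x_s<0,\qquad\text{and}\quad \hat y^\top v_s>0\ \text{ if }\psi\ge\psi_1/2. \tag{B.2}$$
Moreover, $\mathbb P(\mathcal E)\le6kIe^{-c_1/(2\eta)}\le N^{-2}$.

The second fact is a lower bound on the noise. Given $Z^\top w$ with all entries positive, all teacher units are inactive with probability at least $2^{-k}$, because $\phi\ge\pi/2$. On that event $R=a^\top Z^\top w$. Hence
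$$\mathbb E[R^2\|G\|^2]\ge(d-2)\,4^{-k}(1-2/\pi)\|a\|^4\ge cd.$$
The conditional drifts (3) of the local steps are $O(\eta/\rho)$ in $L^2$, and the martingale increments are orthogonal. So for large $d$, at safe states,
$$\mathbb E\|\zeta\|^2\ge\frac{c\,\eta^2d}{N\rho^2}. \tag{B.3}$$

**Drift of $Q$.** Put $\lambda_s=-\eta m_s\psi_s/(2\pi\rho_s)$, and let $\bar x,\bar y$ be the components of $\bar v$. By (A.3),
$$\bar x-x=-\sum_s\mathbb E[\lambda_s\sin^2\psi_s],\qquad \bar y-y=\sum_s\mathbb E[\lambda_sx_sy_s/\rho_s^2]. \tag{B.4}$$
Convexity of $Q$ gives $Q(\bar v)-Q(v)\ge\sum_s\mathbb ET_s$, where
$$T_s=2\rho\sin\psi_s\big(\lambda_s\cos\psi\sin\psi_s-\nu|\lambda_s|\sin\psi\big).$$
We have $|T_s|\le C\eta|m_s|(\psi^3+\psi_s^3)$. By (A.1), $\psi_s^3\le4\psi^3+C\|v_s-v\|^2/\rho^2$. So at every live state,
$$\|T_s\|_{L^2}\le C\eta B^5(\psi^3+\eta^2d/\rho^4). \tag{B.5}$$

At a safe state, $T_0\ge c\eta\psi^3$. Off $\mathcal E$, the term $T_s$ can be negative only if $\sin\psi_s\le2\nu\sin\psi$. Since $\psi_s<\pi/2$ there, we get $T_s\ge-C\nu^3\eta\psi^3$.

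The constants in these two bounds do not depend on $\nu$. Fix $\nu$ small, and bound the contribution of $\mathcal E$ by (B.5) and Cauchy–Schwarz. At safe states this yields
$$Q(\bar v)-Q(v)\ge c\eta\psi^3-\frac{C\eta^3d}{N\rho^4}. \tag{B.6}$$

**A potential for the norm.** Fix an integer $q\ge1$ with $2^{-q}\le\delta$, and let $\chi(v)=\max\{16Q(v),1\}^{-q}$. Put $\theta=Q(v^+)/Q(\bar v)-1$. It is the sum of a centered linear function of $\zeta$ and the nonnegative term $Q(\zeta)/Q(\bar v)$. Lemma 3 gives
$$\mathbb E\theta\ge\frac{c\,\mathbb E\|\zeta\|^2}{\rho^2},\qquad \mathbb E\theta^2\le\frac{C\eta^2B^8(1+\eta^2d)}{N\rho^4},\qquad \mathbb P\big(\theta<-\tfrac12\big)\le C\Big(\frac{\eta B^2}{\sqrt N\rho^2}\Big)^{q+3}.$$
For $\theta\ge-\frac12$ we have $(1+\theta)^{-q}\le1-q\theta+C\theta^2$. The right side is also positive when $\theta<-\frac12$. Therefore
$$\mathbb E\chi(v^+)\le(16Q(\bar v))^{-q}\big(1-q\,\mathbb E\theta+C\,\mathbb E\theta^2\big)+\mathbb P\big(\theta<-\tfrac12\big). \tag{B.7}$$
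At a safe state, insert (B.3) and (B.6). For large $d$ and small $\eta$, the gain from $\mathbb E\theta$ dominates all the error terms, and
$$\mathbb E\chi(v^+)-\chi(v)\le-c\eta\,\psi^3\rho^{-2q-2}-c\,\frac{\eta^2d}N\rho^{-2q-4}. \tag{B.8}$$

**A potential for the cone.** Consider a safe state. If $\psi<\psi_1/2$, then $W(\bar v)=0$ by Lemma 3. Otherwise, (B.2), (B.4) and $\mathbb P(\mathcal E)\le N^{-2}$ give
$$\bar x-x\le-\frac{c\eta}\rho,\qquad \|\bar y\|-\|y\|\le\hat y^\top(\bar y-y)+\frac{\|\bar y-y\|^2}{2\|y\|}\le\frac{C\eta}\rho\Big(\frac1N+\eta\Big).$$
In both cases, $W(\bar v)\le W_-:=(W-c_2\eta/\rho)_+$ for a constant $c_2>0$.

Let $n=4q+8$ and $\varsigma=\eta\sqrt{d/N}/\rho$. Lemma 4 gives
$$\mathbb EW(v^+)^n\le W_-^n+C(W_-^{n-2}\varsigma^2+\varsigma^n).$$
By convexity, $W_-^n\le W^n-nc_2(\eta/\rho)W_-^{n-1}$. Since $\varsigma\le\eta/\rho$, Young's inequality gives
$$CW_-^{n-2}\varsigma^2\le c_2(\eta/\rho)W_-^{n-1}+C'\varsigma^n.$$
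Hence
$$\mathbb EW(v^+)^n-W^n\le-c\,\frac\eta\rho\,W_-^{n-1}+C\varsigma^n. \tag{B.9}$$

**The combined potential.** Define
$$\Phi=\chi+(W/\omega)^n,\qquad X_0=\rho^{-2q-2}(\psi+\rho^{-2/3})^3+\rho^{-1}(W+\rho^{-1/2})^{n-1}.$$
Always $X_0\ge\rho^{-2q-4}$. At live states, $X_0$ is bounded and
$$X_0\le C\big(\psi^3\rho^{-2q-2}+\rho^{-2q-4}+\rho^{-1}W_-^{n-1}\big).$$
The term $C\varsigma^n$ in (B.9) is absorbed by the last term of (B.8). So at safe states,
$$\mathbb E\Phi(v^+)-\Phi(v)\le-c\,\eta^2X_0/N. \tag{B.10}$$
At an arbitrary live state, use (B.5) and $\mathbb E\theta\ge0$ in (B.7). For the cone term, use $W(v^+)\le W+\|v^+-v\|$ and (A.2). This gives the cruder bound
$$\mathbb E\Phi(v^+)-\Phi(v)\le C\eta NB^{2n}X_0. \tag{B.11}$$

### B.4 Proof of Theorem 1

For a large constant $K$, let $X=\min\{X_0,K^{-2q-4}\}$, with $X(0)=K^{-2q-4}$. We claim that at live states
$$\big\|(X(v^+)/X(v)-1)_+\big\|_{L^2}\le C\eta K^{-1/4}, \tag{B.12}$$
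where $C$ does not depend on $K$.

If $\rho\le K$, then $X(v)$ is maximal and the left side vanishes. Otherwise put $\Delta=\rho^{1/2}\|v^+-v\|$. By (A.2), $\|\Delta\|_{L^j}\le C_j\eta\rho^{-1/4}$.

On $\{\Delta\le1\}$, each factor in $X_0$ grows by a factor of at most $1+C\Delta$, and hence so does $X$. On $\{\Delta>1\}$, the ratio is at most $\rho^{2q+4}$. This event has probability at most $(C_j\eta\rho^{-1/4})^j$, and a large fixed $j$ proves (B.12).

Let $p=4n$. By (B.1) with $j=2p$, we have $\|U(a^+)^p\|_{L^2}\le U^p+C(\eta/N)^{p/2}$. Fix $K$ large. Then (B.1) with $j=p$, (B.12) and Cauchy–Schwarz give
$$\mathbb E\big[U(a^+)^pX(v^+)\big]-U^pX\le-c\eta\,U^pX+C\eta(\eta/N)^{p/2}X. \tag{B.13}$$

Now define
$$\Psi(v,a)=\Phi(v)+N^2\,U(a)^pX(v).$$
At live states $cX_0\le X\le X_0$. There are two cases.

- At a safe state, (B.10) and (B.13) bound the expected change of $\Psi$ by $(-c\eta^2/N+C\eta^5/N^2)X_0\le0$.
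- At any other live state, $U>\epsilon_0$, so $1\le B^{2n}\le CU^p$. Then (B.11) and (B.13) bound the expected change by $\eta U^pX_0(CN-cN^2)\le0$.

Thus $\Psi$, stopped at the first state that is not live, is a nonnegative supermartingale under every allowed schedule. Initially $U=W=0$ and $Q\ge1/8$, so $\Psi\le2^{-q}\le\delta$.

At a state that is not live, $\Psi\ge1$. This is immediate if $Q<1/16$ or $W>\omega$. In the remaining case, $\rho\ge1/4$ and $U^p>\rho^{2q+4}$, so $\Psi\ge N^2(4K)^{-2q-4}\ge1$.

By the maximal inequality, all states are live with probability at least $1-\delta$. A live state has $\phi\ge3\pi/4$, and the loss bound follows from Section 3. ∎

### B.5 Proof of Theorem 2

Write $S=\|a^*\|$. Let $\mathcal R_n$ consist of the configurations with $\eta\le1/n$, $\rho_0=1$, $|x_0|\le1/n$ and $\|a_0-a^\circ\|\le\psi_1S/2$. Let
$$\mathcal O=\{\rho>1/2,\ \psi<\psi_1,\ \|a-a^\circ\|<\psi_1S\}.$$

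In the next two paragraphs, constants do not depend on $S$. A limit path has $x(0)=0$, $Y(0)=1$ and $\|\dot a\|\le CS$. So there is $t_0>0$, independent of $S$, such that $\|a-a^\circ\|<\psi_1S$ and $m\le-cS^2$ up to time $t_0$. By (A.4) and (A.5), on this interval $x\le0$, $Y\le1$ and $\rho\ge1$. In particular, $t^*>t_0$.

As long as $\psi\ge\psi_1$, we have $|x|\le\rho\le1/\sin\psi_1$, and (5) gives $\dot x\le-cS^2$. For large $S$, this cannot last until $t_0$. Hence every limit path visits $\mathcal O$.

Let $n$ be given by Lemma 5. The condition on $a_0$ has probability $p_1=(\psi_1/(2\sqrt\alpha))^k$. Given this event, if $d_0$ is large, then with probability at least $1/2$ we have $|x_0|\le1/n$ and the run is $n$-regular. Apply Theorem 1 with $\delta=1/2$ at the first visit to $\mathcal O$. This proves the claim with $p_0=p_1/4$. ∎

## C Proof of the Upper Bound

### C.1 Self-correction of Both Layers

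As in [1], we use the quantity $A=s^*\,\mathbf 1^\top(a^*-a)$, where $s^*=\mathbf 1^\top a^*$. On limit paths, (A.4) becomes
$$\dot a=-h_2a+\frac A{s^*}\mathbf 1+(z-1)a^*,\qquad \dot m=-h_2m+A+(z-1)\mu,\qquad \dot A=-h_1A+(\pi-z)(s^*)^2. \tag{C.1}$$
Since $a_0\in\mathbb B$, we have $A(0)>0$. Hence $A(t)\ge A(0)e^{-h_1t}>0$.

Let $\mathcal R_n$ consist of the configurations with $\eta\le1/n$, $\eta\sqrt d\ge n$, $\rho_0=1$ and $(\phi_0,a_0)\in\mathcal S$.

**Lemma 6.** *Every limit path of these classes visits $\mathcal O=\{x>0,\ m>0,\ A>0\}$.*

*Proof.* By (5) and (A.4), $Y>0$ on $[0,t^*)$, so Lemma 2 applies locally in time. On the open set of times at which no entry of $a$ vanishes, almost everywhere
$$P=P',\qquad z=\hat z(\phi):=1+\beta_k(g(\phi)-1). \tag{C.2}$$

*Step 1: $z\ge1-\beta_{k-1}$ almost everywhere.* Lemma 2(b) covers the times at which at most one entry vanishes. Suppose $a_i=a_j=0$ on a set of times of positive measure, with $i\ne j$. Almost everywhere on that set $\dot a_i=\dot a_j=0$, so (C.1) gives $(z-1)(a_i^*-a_j^*)=0$.

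If $a_i^*=a_j^*$, then $a_i-a_j=(a_i(0)-a_j(0))e^{-h_2t}$ never vanishes, which is impossible. So $z=1$ almost everywhere on that set, and the claim follows.

By the assumption on $I$,
$$\beta_{k-1}<\frac1{I(1-2^{1-k})}\le\frac1{I^*}.$$
Also $\dot m^{(j)}=-h_j(m^{(j)}-\bar m^{(j)}(z))$. If $t^*=\infty$, then (4) gives
$$\liminf_{t\to\infty}m\ge\bar m(1-\beta_{k-1})>0. \tag{C.3}$$

*Step 2: a path that avoids $\mathcal O$ has $t^*<\infty$.* Suppose the path never visits $\mathcal O$. Then $m\le0$, and hence $\dot x\le0$, whenever $x>0$. If $x>0$ at all times, then $Y$ is nondecreasing, so $t^*=\infty$, contradicting (C.3). Hence $x\le0$ from some time on.

If $t^*=\infty$, then eventually $m\ge c$. By (A.5), $\rho$ and $\phi\in[\pi/2,\pi)$ are then nonincreasing. So (5) gives $\dot x\ge c$, contradicting $x\le0$. Therefore $t^*<\infty$ and $\rho\to0$ as $t\uparrow t^*$.

*Step 3: the norm cannot collapse.* The path $a$ extends continuously to $t^*$, and $A(t^*)>0$. Near $t^*$ we have $x\le0$. There $Y$ can decrease only when $m<0$. By (A.5) and (C.2), $\rho$ can decrease only when $a_j=0<m$ for some $j$. Both $Y$ and $\rho$ tend to zero, so times of both kinds accumulate at $t^*$. In particular, $m(t^*)=0$.

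Let $J\neq\emptyset$ be the set of indices $j$ for which times with $a_j=0<m$ accumulate at $t^*$. Work in a left neighborhood of $t^*$ in which no other index has such a time. Define
$$F(t)=\int_t^{t^*}e^{h_2(u-t)}A(u)\,du>0,\qquad \vartheta=m/F.$$
Then $\dot F=-h_2F-A$.

For $j\in J$, the function $\ell_j=\mu a_j-a_j^*m$ vanishes at $t^*$. By (C.1), it satisfies
$$\dot\ell_j=-h_2\ell_j+(\mu/s^*-a_j^*)A,$$
an equation that does not involve $z$. Hence $\ell_j=(a_j^*-\mu/s^*)F$. If $a_j^*=0$, then $a_j=-F/s^*$ never vanishes before $t^*$, contradicting $j\in J$. So $a_j=0$ exactly when $\vartheta$ equals a constant $c_j$, and $c_j>0$ because $j\in J$.

Let $c_*=\min_{j\in J}c_j$. Wherever $0<\vartheta<c_*$, no entry of $a$ vanishes. There $\vartheta$ is continuously differentiable, and
$$F\dot\vartheta=(1+\vartheta)A+(\hat z(\phi)-1)\mu.$$

Arbitrarily close to $t^*$, there are components of $\{m>0\}$ on which $\vartheta$ starts at $0$, reaches $c_*$, and returns to $0$ before $t^*$. In such a component, let $t_1$ be the first time with $\vartheta=c_*/3$, and let $t_2$ be the last time with $\vartheta=2c_*/3$. Then $t_1<t_2$ and $\dot\vartheta(t_1)\ge0\ge\dot\vartheta(t_2)$.

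Since $m>0$ on $[t_1,t_2]$, the function $\hat z(\phi)$ is nondecreasing there. It follows that
$$(1+2c_*/3)\,A(t_2)\le(1+c_*/3)\,A(t_1).$$
This is impossible near $t^*$, because $A(t_1)$ and $A(t_2)$ both tend to $A(t^*)>0$. ∎

Lemma 5 now provides an integer $n_1$ and a compact set $\mathcal O'\subset\mathcal O$. Set $\kappa_0=n_1$ and fix $\kappa\ge\kappa_0$. From here on, constants may depend on $\kappa$ and $\mathcal O'$.

### C.2 Approaching the Global Minimum

Let $V=Y+\|a-a^*\|^2$. Let $\mathcal R_n$ now consist of the configurations with $\eta\le1/n$, $\eta\sqrt d=\kappa$ and initial state in $\mathcal O'$.

**Lemma 7.** *There are $0<x_-<x_+$ such that every limit path of these classes has $t^*=\infty$, $x_-<x<x_+$ at all times, and $\liminf_{t\to\infty}V=0$.*

*Proof.* While $x>0$, Lemma 3 gives $\mathbb P(x_s\le0)=o(1)$. So the limit satisfies $z\ge1+(g(\phi)-1)/I$. While also $m>0$, the quantity $x$ is nondecreasing, and $Y$ and $\phi$ are nonincreasing. Then (C.1) gives $\dot m\ge-h_2m+c$.

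Hence $m\ge c$, $x\ge c$ and $\cos\phi\ge c$ at all times, and $t^*=\infty$. By (5), $\dot Y\le-c\phi^2$, so
$$\int_0^\infty\phi^2\,dt\le C.$$

We need three more constraints, with constants uniform in $\rho\ge c$. By (A.1) and the last part of Lemma 3, $\mathbb E\phi_s^2\le2\phi^2+C\mathcal D/\rho^4$. Also $\pi-g(\phi_s)\le\pi\phi_s^2/2$. Finally, Cauchy–Schwarz gives
$$(\mathbb E\sin^2\phi_s)^2\le\mathbb E\rho_s\cdot\mathbb E[\sin^2\phi_s/\rho_s],\qquad\text{and}\qquad\mathbb E\rho_s\le C\rho.$$
Since $\phi_s<\pi/2$ with probability $1-o(1)$, the limit satisfies
$$\pi-z\le C\phi^2+C\mathcal D/\rho^4,\qquad P\le C\mathcal D,\qquad (\pi-z)^2\le C\rho P. \tag{C.4}$$

From $\dot a=-H(a-a^*)-(\pi-z)a^*$ we obtain
$$\frac d{dt}\|a-a^*\|^2\le-h_2\|a-a^*\|^2+C(\pi-z)^2.$$
Fix a level $M$. While $x\le M$, the third bound in (C.4) gives $(\pi-z)^2\le C_M\dot x$. Once $x\ge M$, the first bound gives $(\pi-z)^2\le C\phi^2+C\mathcal D/M^4$. Hence, for every $T$,
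$$\int_0^T\mathcal D\,dt\le C_M+\frac C{M^4}\int_0^T\mathcal D\,dt.$$
A large $M$ yields $\int_0^\infty\mathcal D\,dt\le C$. Since $\dot x\le C\mathcal D$, the quantity $x$ is uniformly bounded. Finally, $Y=x^2\tan^2\phi$ gives $V\le C\mathcal D$, so $\liminf V=0$. ∎

### C.3 Local Convergence

**Lemma 8.** *For every $\delta>0$, there are $\epsilon,c>0$ such that the following holds for $N\ge d$ with $d$ large and $\eta=\kappa/\sqrt d$. If $V_0<\epsilon$ and $x_-<x_0<x_+$, then with probability at least $1-\delta$, we have $V_r\le(1-c\eta)^r$ and $x_-/2\le x_r\le2x_+$ for all $r$.*

*Proof.* Consider the region $\{V\le\epsilon_1,\ x_-/2\le x\le2x_+\}$ for a small $\epsilon_1<1$. There $V\asymp\mathcal D$, $m\ge\mu/2$ and $P'\ge cY$. Repeat the proof of Lemma 1 using the last part of Lemma 3. This gives
$$\mathbb EY^+=Y-2\tau mxP'+O(\eta^2V),$$
$$\mathbb Ea^+-a^*=(\mathrm{Id}-\tau H)(a-a^*)-\tau(\pi-z)a^*+O(\eta^2\sqrt V).$$
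It also gives $\pi-z\le CV$, $\mathbb E\|a^+-\mathbb Ea^+\|^2\le C\eta^2V$ and $\mathbb E|x^+-x|\le C\eta\sqrt V$. Thus, for small $\epsilon_1$ and $\eta$,
$$\mathbb EV^+\le(1-2c\eta)V+C\eta V^{3/2}+C\eta^2V\le(1-c\eta)V.$$

Stop the process when it leaves the region. The stopped process $V_r(1-c\eta)^{-r}$ is a supermartingale, so it exceeds $\epsilon_1$ with probability at most $\epsilon/\epsilon_1$. The expected total variation of $x$ up to the stopping time is at most
$$C\eta\sqrt\epsilon\sum_r(1-c\eta)^{r/2}\le C\sqrt\epsilon.$$
The conclusion therefore fails with probability at most $\epsilon/\epsilon_1+C\sqrt\epsilon$. This is below $\delta$ for small $\epsilon$. ∎

### C.4 Conclusion

*Proof of Theorem 3.* Take $\epsilon$ from Lemma 8 with failure probability $\delta/2$. By Lemmas 5 and 6, the run reaches $\mathcal O'$ within $C/\eta$ rounds with probability at least $1-C\eta$.

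Restart at that time. By Lemmas 5 and 7, the run reaches $\{V<\epsilon,\ x_-<x<x_+\}$ within another $C/\eta$ rounds, again with probability at least $1-C\eta$. In both stages $\|a\|$ is bounded, so the loss is bounded.

Restart once more and apply Lemma 8. In this last stage, $L=\frac12\mathbb ER^2\le C\mathcal D\le CV$. Combining the three stages gives $L(v_r,a_r)\le Ce^{-c\eta r}$ for all $r$, with probability at least $1-\delta/2-C\eta$. Since $\eta=\kappa/\sqrt d$, a large $d_0$ completes the proof. ∎
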